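\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\mean}{\mathbf{E}\,}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\NPD}{NPD}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universal Densities Exist Exactly for Tempered Reference
  Measures, and Entropy Rate Estimators Exactly for Those with a
  Finite Diffuse Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  It is known that a universal density, which estimates the
  differential entropy rate of every stationary ergodic source, exists
  if the reference measure is finite. We determine how far this
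  assumption can be relaxed. Let $\mu$ be a $\sigma$-finite measure on
  a countably generated space and let $m(x)$ be the mass of the atom
  at $x$. We show that a universal density exists if and only if
  $\int(1+m)^{-s}d\mu<\infty$ for some $s\ge 0$. A consistent
  estimator of the entropy rate exists if and only if the atomless
  part of $\mu$ is finite, which is a strictly weaker condition. Both
  converses hold already for memoryless sources and convergence in
  probability. Our estimator is a mixture over quantization levels
  whose reference measure is learned from the sample. It is defined
  for every $\mu$ and it is optimal: for any law of a suitable coarse
  quantization of one observation, it is strongly consistent unless
  every estimator fails, including those that know this law. We also
  identify exactly the moment conditions that restore universal
  densities or consistent estimation. On the real line, the logarithmic
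  moment is the threshold for both.
\end{abstract}

\section{Introduction}
\label{secIntro}

Fix a $\sigma$-finite reference measure $\mu$ on a countably generated
space, and take the stationary ergodic sources that have densities and
a finite entropy rate $h_\mu$ with respect to $\mu$. A density $R_\mu$
is universal if $-n^{-1}\log R_\mu(X_1,\ldots,X_n)$ tends to $h_\mu$,
almost surely and in expectation, for all these sources.
D\k{e}bowski \cite[Theorem 5]{Debowski23} proved that a universal
density exists whenever $\mu$ is finite. His example, called the NPD
density after an estimator by Feutrill and Roughan
\cite{FeutrillRoughan21}, is a mixture of universal measures over
quantization levels. This construction goes back to Ryabko
\cite{Ryabko09}.

The most common reference measures, the counting measure and the
Lebesgue measure, are infinite. The following is known about them.
\begin{itemize}
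\item No measure is universal in expectation for a countably infinite
  alphabet. A class of stationary sources of finite entropy has such a
  measure if and only if their marginals have finite cross entropies
  with one fixed distribution \cite{Kieffer78,GyorfiPaliMeulen94}.
\item Entropy over a countable alphabet can be estimated nonetheless,
  by the plug-in rule for memoryless sources
  \cite{AntosKontoyiannis01} and by recurrence times for dependent
  ones \cite{OrnsteinWeiss93,KontoyiannisOthers98}.
\item On the real line, a corrected NPD estimator is consistent for
  ergodic sources with a finite variance \cite[Section
  5.2]{Debowski23}. For memoryless sources, the Kozachenko-Leonenko
  estimator is consistent in mean if and only if
  $\mean\log(1+|X_0|)<\infty$ \cite{DevroyeGyorfi22}.
\end{itemize}
These facts suggest two separate questions. Which reference measures
admit a universal density? Which admit a consistent estimator of the
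entropy rate, of whatever form? We answer both.

We start from a device used in \cite[Section 5]{Debowski23}. If
$\rho=\varphi\mu$ is a finite measure and $\log\varphi(X_0)$ is
integrable then
\begin{align}
  \label{Tilt}
  h_\mu=h_\rho+\mean[-\log\varphi(X_0)],
\end{align}
and both terms on the right can be estimated. The integrability looks
like an extra assumption on the source, but sometimes it is automatic.
Let $m(x)$ be the mass of the atom of $\mu$ at $x$. Every probability
density is at most $1/m(x)$ at $x$, so a finite entropy forces
$\mean\log(1+m(X_0))<\infty$. Thus we may use $\varphi=(1+m)^{-s}$,
provided that
\begin{align}
  \label{Tempered}
  \int(1+m)^{-s}d\mu<\infty\quad\text{for some } s\ge 0.
\end{align}
We call such measures $\mu$ \emph{tempered}. Finite measures are the
case $s=0$.

To get further, $\varphi$ has to depend on the source. Cut the space
into cells $A$ of finite measure and let $q(A)$ be the probability of
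$X_0\in A$. We will take
\begin{align}
  \label{Phi}
  \varphi_q(x):=\min\left\{1,\frac{q(A)}{\mu(A)}\right\}
  \quad\text{for } x\in A
\end{align}
and replace the unknown $q$ with the empirical frequencies. The
truncation at $1$ makes this replacement harmless, even though the
Shannon entropy of $q$ may be infinite. We only need the finiteness of
$S(q):=\mean[-\log\varphi_q(X_0)]$. Conversely, if each cell is an
atom or is atomless, we show that $S(q)=\infty$ defeats every
estimator, even one that knows $q$.

Our main result, Theorem \ref{theoMain}, sorts all $\sigma$-finite
reference measures into three kinds.
\begin{itemize}
\item If $\mu$ is tempered then a universal density exists.
\item If $\mu$ is not tempered but its atomless part is finite then no
  universal density exists, yet the entropy rate can be estimated
  almost surely and in mean.
\item If the atomless part of $\mu$ is infinite then no estimator is
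  consistent, even in probability and for memoryless sources.
\end{itemize}
As an application, we obtain necessary and sufficient conditions of
the same type for sources restricted by an arbitrary moment condition.

Several ideas are borrowed. Our positive results use the theorem of
\cite{Debowski23} as a tool. Not paying for the names of rare symbols
is the principle of pattern coding \cite{OrlitskyOthers04}. The
converse for densities develops the idea of
\cite{GyorfiPaliMeulen94} of putting a little mass where a given code
is poor. The converse for estimators combines two familiar devices:
hiding fine structure from a finite sample, cf.\ \cite{Donoho88}, and
diagonalizing against an estimator, cf.\
\cite{Ryabko88,AdamsNobel98}. Asking for one procedure that works
whenever any procedure does follows Hanneke \cite{Hanneke21}.

Our converses also limit two statements found in the literature.
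Suzuki \cite[Theorem 2]{Suzuki14} asserts universality of a histogram
mixture for $\sigma$-finite reference measures with no tail condition.
The histogram entropy estimators of \cite{GyorfiMeulen87} are commonly
quoted as consistent whenever the differential entropy is finite. By
Theorem \ref{theoMain}, each of these statements needs a further
assumption on the source.

We proceed as follows. Section \ref{secPrelim} fixes the notation and
recalls the finite case. Section \ref{secMain} constructs the
estimator, proves the converses, and derives the classification.
Section \ref{secAppl} treats moment conditions. Section
\ref{secExamples} discusses natural numbers and the real line, and
Section \ref{secConclusion} lists open problems.

\section{Preliminaries}
\label{secPrelim}

This section collects the definitions and the known results that we
use. The notation mostly follows \cite{Debowski23}. Logarithms are
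natural and $\log^+x:=\max\{0,\log x\}$.

\subsection{General setting}

Let $\mu\neq 0$ be a $\sigma$-finite measure on a countably generated
space $(\XX,\mathcal{X})$. Each point $x$ lies in a smallest
measurable set $[x]$, on which all measurable functions are constant.
We put $m(x):=\mu([x])<\infty$. The sets $[x]$ with $m(x)>0$ are the
\emph{atoms}, and there are countably many of them. On the
\emph{diffuse part} $\DD:=\{x:m(x)=0\}$, measure $\mu$ is atomless. By
Sierpi\'nski's theorem, a measurable $C\subset\DD$ has subsets of every
measure between $0$ and $\mu(C)$.

Let $X_i$ be the coordinates of $\XX^{\mathbb{Z}}$ and write
$x_{j:k}:=(x_j,\ldots,x_k)$. For a probability measure $P$ on
$\XX^{\mathbb{Z}}$, let $P_n$ be the law of $X_{1:n}$, and let
$P_\mu(x_{1:n})$ be its density with respect to $\mu^n$ if there is
one. Symbols $\mean$ and a.s.\ refer to $P$. The block entropy and the
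entropy rate are
\begin{align}
  h_\mu(n):=\mean[-\log P_\mu(X_{1:n})],\qquad
  h_\mu:=\lim_{n\to\infty}h_\mu(n)/n.
\end{align}
Class $\EE(\mu)$ consists of the stationary ergodic $P$ such that
$P_n\ll\mu^n$ for all $n$ and this limit exists and is finite. The
memoryless source with marginal density $f$ belongs to $\EE(\mu)$ if
and only if $\int f|\log f|d\mu<\infty$.

\begin{lemma}
  \label{lemIntegrable}
  If $P\in\EE(\mu)$ then $\log P_\mu(X_{1:n})$ is integrable for every
  $n\ge 1$. Moreover, $\mean\log(1+m(X_0))<\infty$.
\end{lemma}
\begin{proof}
  Write $L_{j:k}:=\log P_\mu(X_{j:k})$. Since $h_\mu$ is finite,
  $L_{1:n}$ is integrable for all large $n$. We use downward
  induction. Suppose that $L_{1:j}$ is integrable for all $j>n\ge 1$,
  and put
  \begin{align}
    U&:=L_{1:n+1}+L_{2:n+2}-L_{2:n+1}-L_{1:n+2},\\
    V&:=L_{1:n}+L_{n+1:2n}-L_{1:2n}.
  \end{align}
  Each of $e^U$ and $e^V$ is the ratio of some probability density to
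  the true one, so its mean is at most $1$. Hence the positive parts
  of $U$ and $V$ are integrable. By stationarity, the formula for $U$
  shows that the negative part of $L_{1:n}$ is integrable. The formula
  for $V$ then shows the same for the positive part.

  The last claim follows from $m(x)P_\mu(x)=P_1([x])\le 1$, which
  gives $\log(1+m(X_0))\le\log 2+|\log P_\mu(X_0)|$.
\end{proof}

\subsection{Universal measures and consistent estimators}

We distinguish two ways of learning the entropy rate on a class
$\mathcal{P}\subset\EE(\mu)$.

\begin{definition}
  An estimator is a sequence of measurable functions
  $g_n:\XX^n\to[-\infty,\infty]$. It is weakly consistent, strongly
  consistent, or consistent in mean on $\mathcal{P}$ if, for each
  $P\in\mathcal{P}$, we have $g_n(X_{1:n})\to h_\mu$ in probability,
  almost surely, or in $L^1(P)$, respectively.
\end{definition}

\begin{definition}
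  A probability measure $R$ with $R_n\ll\mu^n$ is universal for
  $\mathcal{P}$ if, for each $P\in\mathcal{P}$, the variables
  $-n^{-1}\log R_\mu(X_{1:n})$ tend to $h_\mu$ almost surely and their
  expectations tend to $h_\mu$. For $\mathcal{P}=\EE(\mu)$, we call
  $R$ and its density universal with respect to $\mu$.
\end{definition}
\noindent
\emph{Remark:} If only convergence in probability, or only convergence
of expectations, is required then we speak of universality in
probability or in expectation.

\subsection{Finite reference measure}

Let $\chi_0=\{\XX\},\chi_1,\chi_2,\ldots$ be increasingly fine finite
partitions that generate $\mathcal{X}$. Let $x^l$ be the element of
$\chi_l$ that contains $x$. Let $R^l$ be a universal measure for the
finite alphabet $\chi_l$, such as the one of \cite{Ryabko88}, and let
$w_l:=1/((l+1)(l+2))$. For a finite measure $\rho\neq 0$, put
\begin{align}
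  \NPD^l_\rho(x_{1:n}):=\frac{R^l(x^l_{1:n})}{\prod_{i=1}^n\rho(x_i^l)},
  \qquad
  \NPD_\rho(x_{1:n}):=\sum_{l=0}^\infty w_l\NPD^l_\rho(x_{1:n}).
\end{align}

\begin{theorem}[{\cite[Theorem 5 and its proof]{Debowski23}}]
  \label{theoFinite}
  Let $\rho$ be finite and $P\in\EE(\rho)$. Then
  $-n^{-1}\log\NPD_\rho(X_{1:n})$ tends to $h_\rho$ almost surely and
  in expectation. For each $l$, variables
  $-n^{-1}\log\NPD^l_\rho(X_{1:n})$ tend almost surely to a constant
  $h^l_\rho$, and $h^l_\rho\downarrow h_\rho$ as $l\to\infty$.
\end{theorem}
\noindent
\emph{Remark:} We allow $\rho$-null elements in $\chi_l$ and set terms
with a zero denominator to zero. Such elements are almost surely never
visited. Function $\NPD_\rho$ then integrates to at most $1$. This
suffices for the lower bounds in the proof, which use only the
equipartition theorem \cite{Barron85} and the Markov and Jensen
inequalities. To obtain a probability measure, draw $l$ with
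probability $w_l$, draw a sequence of sets from $R^l$, and draw points
independently from $\rho$ conditioned on these sets, using
$\rho/\rho(\XX)$ for null sets. The resulting density is at least
$\NPD_\rho$ and obeys the same lower bounds, so it is universal with
respect to $\rho$.

We also record the change of reference measure used in \cite[Section
5]{Debowski23}.

\begin{proposition}
  \label{propTilt}
  Let $\rho=\varphi\mu\neq 0$ be finite and let $\mathcal{P}$ consist
  of those $P\in\EE(\mu)$ for which $\log\varphi(X_0)$ is integrable.
  Then $\mathcal{P}\subset\EE(\rho)$, identity \eqref{Tilt} holds on
  $\mathcal{P}$, and some measure is universal for $\mathcal{P}$.
\end{proposition}
\begin{proof}
  For $P\in\mathcal{P}$ we have $\varphi(X_0)>0$ a.s. Thus
  $P_n\ll\rho^n$ and
  $P_\mu(X_{1:n})=P_\rho(X_{1:n})\prod_{i=1}^n\varphi(X_i)$ a.s.,
  which gives the first two claims. Let $R$ be universal with respect
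  to $\rho$. Its densities obey the same product formula, so the last
  claim follows from the Birkhoff ergodic theorem.
\end{proof}

\section{Main results}
\label{secMain}

We now construct an estimator for an arbitrary reference measure and
show that its range of consistency is the best possible. Then we find
the obstruction to universal densities. The classification of
reference measures closes the section.

\subsection{Adaptive estimator}

\begin{definition}[frame, profile, spread]
  A frame is a partition of $\XX$ into measurable cells
  $A_1,A_2,\ldots$ of finite, possibly zero, measure $\mu$. It is pure
  if each cell is an atom or a subset of $\DD$. The profile of a source
  $P$ is the distribution $q(A):=P_1(A)$ on the cells. The spread of a
  distribution $q$ on the cells is
  \begin{align}
    S(q):=\sum_{A:\,q(A)>0}q(A)\log^+\frac{\mu(A)}{q(A)}.
  \end{align}
\end{definition}

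Pure frames exist by $\sigma$-finiteness. We define $\varphi_q$ by
\eqref{Phi}, with $\varphi_q:=0$ on cells where $q(A)\mu(A)=0$. If
$P\in\EE(\mu)$ has profile $q$ then
$S(q)=\mean[-\log\varphi_q(X_0)]$. On a cell that is an atom we have
$P_\mu=q(A)/\mu(A)$. Hence Lemma \ref{lemIntegrable} yields
\begin{align}
  \label{AtomicSpread}
  \sum_{A\text{ is an atom}}q(A)\log^+\frac{\mu(A)}{q(A)}
  \le\mean|\log P_\mu(X_0)|<\infty.
\end{align}

Given a frame, denote its tails by $T_l:=\bigcup_{j>l}A_j$. Fix a
sequence of sets that generates $\mathcal{X}$. Let $\chi_l$ consist of
$T_l$ and of the pieces into which the first $l$ generating sets cut
$A_1,\ldots,A_l$, with empty sets omitted. These partitions are
increasingly fine, they generate $\mathcal{X}$, and $\chi_0=\{\XX\}$.

\begin{definition}[adaptive NPD estimator]
  For a distribution $q$ on the cells, put
  \begin{align}
    \label{G}
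    G^l_q(x_{1:n})&:=R^l(x^l_{1:n})
    \prod_{i:\,x_i\notin T_l}\frac{1}{\mu(x_i^l)}
    \prod_{i:\,x_i\in T_l}\varphi_q(x_i),
    &G_q&:=\sum_{l=0}^\infty w_lG^l_q.
  \end{align}
  The adaptive NPD estimator is
  \begin{align}
    \hat h_n:=-\frac1n\log G_{q_n}(X_{1:n}),\qquad
    q_n(A):=\frac1n\sum_{i=1}^n\boole{X_i\in A}.
  \end{align}
\end{definition}

If $\mu$ is a probability measure and $A_1=\XX$ then
$G_{q_n}=\NPD_\mu$ and the spread is zero. In general, $G_{q_n}$ is
not a probability density, because $q_n$ depends on its argument.

\begin{theorem}
  \label{theoAdaptive}
  Fix a $\sigma$-finite measure $\mu$ and a frame. For each
  $P\in\EE(\mu)$ whose profile $q$ satisfies $S(q)<\infty$, we have
  $\hat h_n\to h_\mu$ almost surely and in $L^1(P)$.
\end{theorem}
\begin{proof}
  Let $\rho:=\varphi_q\mu$. Then $\rho(A)=\min\{\mu(A),q(A)\}$ for
  each cell, so $\rho(\XX)\le 1$. By Proposition \ref{propTilt}, we
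  have $P\in\EE(\rho)$ and $h_\mu=h_\rho+S(q)$. Denote
  \begin{align}
    V_n&:=-\frac1n\sum_{i=1}^n\log\varphi_q(X_i)\ge 0,\\
    W_n&:=-\frac1n\log\NPD_\rho(X_{1:n}),\\
    Y_n&:=-\frac1n\log G_q(X_{1:n}).
  \end{align}
  By the ergodic theorem, $V_n\to S(q)$ a.s.\ and in $L^1$. By Theorem
  \ref{theoFinite}, $W_n\to h_\rho$ a.s.\ and in expectation. The term
  $l=0$ shows that $W_n\le\log 2$, so by Scheff\'e's lemma $W_n$
  converges in $L^1$ as well.

  We first prove that $Y_n\to h_\mu$. If $X_i\notin T_l$ then
  $\varphi_q$ is constant on $X_i^l$, whence
  $1/\mu(X_i^l)=\varphi_q(X_i)/\rho(X_i^l)$ a.s. Let $N_{l,n}$ be the
  number of $i\le n$ with $X_i\in T_l$. With the convention $0^0=1$,
  we obtain
  \begin{align}
    \label{Factor}
    G^l_q(X_{1:n})=\NPD^l_\rho(X_{1:n})\,\rho(T_l)^{N_{l,n}}\,e^{-nV_n}
    \text{ a.s.}
  \end{align}
  Since $\rho(T_l)\le 1$, summing over $l$ gives $Y_n\ge W_n+V_n$.
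  Keeping only the term $l=0$ gives an upper bound, so that
  \begin{align}
    \label{Sandwich}
    W_n+V_n\le Y_n\le\log 2+V_n\text{ a.s.}
  \end{align}
  In particular, $\liminf_n Y_n\ge h_\mu$ a.s.\ and the sequence $Y_n$
  is uniformly integrable.

  Now let $t_l:=P_1(T_l)$. From $G_q\ge w_lG_q^l$, formula
  \eqref{Factor}, Theorem \ref{theoFinite}, and $N_{l,n}/n\to t_l$
  a.s., we get for every $l$ that
  \begin{align}
    \label{Upper}
    \limsup_{n\to\infty}Y_n\le h^l_\rho+S(q)+t_l\log\frac{1}{\rho(T_l)}
    \text{ a.s.}
  \end{align}
  The last term is read as zero if $t_l=0$. Otherwise $\rho(T_l)>0$,
  and the Jensen inequality for $x\log x$ and measure
  $\rho(\cdot|T_l)$ yields
  \begin{align}
    0\le t_l\log\frac{1}{\rho(T_l)}
    \le\mean\big[\boole{X_0\in T_l}\log P_\rho(X_0)\big]-t_l\log t_l.
  \end{align}
  The right hand side tends to $0$, because $T_l\downarrow\emptyset$
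  and $\log P_\rho(X_0)$ is integrable by Lemma \ref{lemIntegrable}.
  Letting $l\to\infty$ in \eqref{Upper}, we conclude that
  $Y_n\to h_\mu$ a.s., and hence also in $L^1$.

  It remains to replace $q$ with $q_n$. Almost surely, only cells with
  $q(A)>0$ are visited. On such a cell, the ratio
  $\varphi_{q_n}/\varphi_q$ equals
  \begin{align}
    r_n(A):=\frac{\min\{\mu(A),q_n(A)\}}{\min\{\mu(A),q(A)\}}.
  \end{align}
  Comparing the series $G_{q_n}$ and $G_q$ term by term, we obtain
  \begin{align}
    |\hat h_n-Y_n|\le\Delta_n:=\sum_{A:\,q_n(A)>0}q_n(A)\,|\log r_n(A)|.
  \end{align}
  We treat the two signs of $\log r_n(A)$ separately. Since
  $1/r_n(A)\le\max\{1,q(A)/q_n(A)\}$ and $\log x\le x-1$, we have
  \begin{align}
    \label{Negative}
    \sum_{A:\,q_n(A)>0}q_n(A)\log^+\frac{1}{r_n(A)}
    \le\sum_A\max\{0,q(A)-q_n(A)\}\le 1.
  \end{align}
  The middle sum tends to $0$ a.s.\ by the ergodic theorem and
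  dominated convergence. On the other hand, $r_n(A)\le 1/\varphi_q(x)$
  for $x\in A$, because $\varphi_{q_n}\le 1$. Thus for every $k\ge 0$,
  \begin{align}
    \sum_Aq_n(A)\log^+r_n(A)
    &\le\sum_{j=1}^kq_n(A_j)\log^+r_n(A_j)\nonumber\\
    &\quad-\frac1n\sum_{i=1}^n\boole{X_i\in T_k}\log\varphi_q(X_i).
    \label{Positive}
  \end{align}
  The first sum on the right tends to $0$ a.s., since $r_n(A)\to 1$
  whenever $q(A)>0$. The remaining term tends a.s.\ to
  $\mean[-\boole{X_0\in T_k}\log\varphi_q(X_0)]$, which is arbitrarily
  small for large $k$ because $S(q)<\infty$. Hence $\Delta_n\to 0$ a.s.
  Finally, \eqref{Negative} and \eqref{Positive} with $k=0$ give
  $\Delta_n\le 1+V_n$. So $\Delta_n$ is uniformly integrable and tends
  to $0$ in $L^1$, too.
\end{proof}

\subsection{Optimality}

To show that a finite spread is necessary, we use the following fact.
On the diffuse part, a fixed test cannot tell a low flat density from
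the indicator of a finely scattered set.

\begin{lemma}
  \label{lemScatter}
  Let $C_1,\ldots,C_k\subset\DD$ be disjoint sets of finite measure.
  Let $f$ be a probability density equal to a constant $c_j\in(0,1)$
  on $C_j$. For each measurable $E\subset\XX^n$ and $\epsilon>0$ there
  are sets $B_j\subset C_j$ with $\mu(B_j)=c_j\mu(C_j)$ such that
  \begin{align}
    |(f'\mu)^n(E)-(f\mu)^n(E)|<\epsilon,
  \end{align}
  where $f'$ equals the indicator of $B_j$ on $C_j$ and equals $f$
  elsewhere.
\end{lemma}
\begin{proof}
  Let $c:=\min_jc_j$. Choose a finite union $E'$ of measurable
  rectangles with $(f\mu)^n(E\triangle E')<c^n\epsilon/2$. Let $\xi$
  be the finite partition of $\XX$ generated by the sides of these
  rectangles and by the sets $C_j$. In each $C\in\xi$ contained in
  $C_j$, choose a subset of measure $c_j\mu(C)$, and let $B_j$ be the
  union of these subsets. Measures $f'\mu$ and $f\mu$ agree on $\xi$,
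  so their $n$-th powers agree on $E'$. Since $f'\le f/c$, both powers
  give $E\triangle E'$ a probability smaller than $\epsilon/2$.
\end{proof}

\begin{theorem}
  \label{theoOptimal}
  Fix a pure frame. Let $q$ be the profile of some source in
  $\EE(\mu)$ and suppose that $S(q)=\infty$. Then no estimator is
  weakly consistent on the class of memoryless sources in $\EE(\mu)$
  with profile $q$.
\end{theorem}
\noindent
\emph{Remark:} Take any set of profiles on a pure frame. By Theorems
\ref{theoAdaptive} and \ref{theoOptimal}, if some estimator is weakly
consistent on the memoryless members of $\EE(\mu)$ with these
profiles, then $\hat h_n$ is strongly consistent on all members of
$\EE(\mu)$ with these profiles.
\begin{proof}
  Let $f_*$ be the marginal density of a source in $\EE(\mu)$ with
  profile $q$. Call a cell $A$ \emph{loose} if $A\subset\DD$ and
  $0<q(A)<\mu(A)$. By purity and \eqref{AtomicSpread},
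  \begin{align}
    \label{Loose}
    \sum_{A\text{ is loose}}q(A)\log\frac{\mu(A)}{q(A)}=\infty,
  \end{align}
  while each term is finite. Call a density \emph{sharp} if it equals
  $f_*$ outside the loose cells and, on each loose cell $A$, it is the
  indicator of a subset of measure $q(A)$. Sharp densities exist and
  have profile $q$. Loose cells add nothing to their entropy. Hence, by
  Lemma \ref{lemIntegrable}, they all define memoryless sources in
  $\EE(\mu)$ with the same entropy rate $H$.

  Suppose that an estimator $(g_n)$ is weakly consistent on the class
  in question. Starting from $n_0:=0$ and any sharp $f_0$, we construct
  integers $n_1<n_2<\ldots$, sharp densities $f_1,f_2,\ldots$, and
  disjoint sets $U_1,U_2,\ldots$. At stage $r\ge 1$, let $U_r$ be a
  finite union of loose cells, not used before, such that
  \begin{align}
    \label{Stage}
    n_{r-1}\,q(U_r)\le 2^{-r},\qquad
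    \sum_{A\subset U_r}q(A)\log\frac{\mu(A)}{q(A)}\ge r+1.
  \end{align}
  This is possible because deleting finitely many cells makes the
  remaining mass of $q$ as small as we wish and leaves \eqref{Loose}
  divergent.

  Let $\tilde f_r$ equal $q(A)/\mu(A)$ on each cell $A\subset U_r$ and
  equal $f_{r-1}$ elsewhere. This density has profile $q$, and its
  entropy is finite and at least $H+r+1$. By consistency, there is an
  $n_r>n_{r-1}$ such that the set $E_r:=\{g_{n_r}>H+r\}$ satisfies
  $(\tilde f_r\mu)^{n_r}(E_r)>1-2^{-r}$. Lemma \ref{lemScatter}
  provides a sharp density $f_r$, equal to $f_{r-1}$ outside $U_r$,
  for which still
  \begin{align}
    (f_r\mu)^{n_r}(E_r)>1-2^{-r}.
  \end{align}

  Now let $f$ equal $f_r$ on $U_r$ for all $r\ge 1$ and equal $f_0$
  elsewhere. Density $f$ is sharp. It differs from $f_r$ only on
  $\bigcup_{j>r}U_j$. By \eqref{Stage}, both densities give this set
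  the same mass, which is at most $2^{-r}/n_r$. Thus the total
  variation distance between $(f\mu)^{n_r}$ and $(f_r\mu)^{n_r}$ is at
  most $2^{-r}$, and
  \begin{align}
    (f\mu)^{n_r}(g_{n_r}>H+r)>1-2^{1-r}\quad\text{for all } r\ge 1.
  \end{align}
  Since the entropy of $f$ is $H$, this contradicts consistency.
\end{proof}

\subsection{Obstruction to universal densities}

A density must integrate to one, so it can also fail on atoms. To
prepare for Section \ref{secAppl}, we work with a measurable cost
function $c:\XX\to[0,\infty)$ such that
\begin{align}
  \label{Cost}
  c\ge\log(1+m),\qquad\int e^{-sc}d\mu=\infty\text{ for all } s\ge 0.
\end{align}
Under this condition there are many disjoint sets of a low cost.

\begin{lemma}
  \label{lemMany}
  Assume \eqref{Cost}. For each $K>0$ and each set $F$ with
  $\mu(F)<\infty$, there are an integer $b\ge 1$ and
  $\lceil e^{Kb}\rceil$ disjoint subsets of $\{c\le b\}\setminus F$
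  whose measures lie in $[1,e^b]$.
\end{lemma}
\begin{proof}
  Let $L_b:=\{c\le b\}\setminus F$. If $\mu(L_b)\le e^{(K+2)b}$ held
  for all integers $b\ge 1$, we would have
  \begin{align}
    \int e^{-(K+3)c}d\mu\le\mu(F)+\sum_{b=1}^\infty
    e^{-(K+3)(b-1)}\mu(L_b)<\infty.
  \end{align}
  So we may fix a $b$ with $\mu(L_b)>e^{(K+2)b}$. Atoms in $L_b$ have
  mass at most $e^b-1$. Therefore every $L\subset L_b$ with $\mu(L)>1$
  has a subset with measure in $[1,e^b]$. Indeed, if
  $\mu(L\cap\DD)\ge 1$ then we take a subset of $L\cap\DD$ of measure
  $1$. Otherwise we add atoms of $L$ to $L\cap\DD$ one by one until
  the measure is at least $1$. After removing fewer than
  $\lceil e^{Kb}\rceil$ such subsets from $L_b$, the remaining measure
  exceeds $e^{(K+2)b}-e^{(K+1)b}>1$, so we can remove another one.
\end{proof}

\begin{theorem}
  \label{theoNoDensity}
  Assume \eqref{Cost}. For each probability measure $R$ with
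  $R_n\ll\mu^n$, there are a memoryless source $P\in\EE(\mu)$ with
  $\mean c(X_0)<\infty$ and integers $n_r\to\infty$ such that, for all
  large $r$, the variables $Z_r:=-n_r^{-1}\log R_\mu(X_{1:n_r})$
  satisfy
  \begin{align}
    P(Z_r>r)\ge\frac12,\qquad\mean Z_r\ge\frac r2-1.
  \end{align}
\end{theorem}
\begin{proof}
  Define a probability measure on $\XX$ by
  \begin{align}
    \nu(B):=\sum_{i=1}^\infty\frac{R(X_i\in B)}{i(i+1)}.
  \end{align}
  For $r=1,2,\ldots$, apply Lemma \ref{lemMany} with $K=r2^{r+1}$ and
  $F=B_1\cup\ldots\cup B_{r-1}$. Denote the resulting integer by
  $b_r$, and let $B_r$ be the least $\nu$-probable of the resulting
  sets. Put $n_r:=2^rb_r$. The sets $B_r$ are disjoint and
  \begin{align}
    c\le b_r\text{ on }B_r,\qquad 1\le\mu(B_r)\le e^{b_r},\qquad
    \nu(B_r)\le e^{-2rn_r}.
  \end{align}
  Let $p_r:=1/n_r$ for $r\ge 2$ and $p_1:=1-\sum_{r\ge 2}p_r\ge 1/2$.
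  Let $P$ be the memoryless source whose marginal density $f$ equals
  $p_r/\mu(B_r)$ on $B_r$ and vanishes outside these sets. Then
  $f\le 1$ and $\mean c(X_0)\le\sum_rp_rb_r<\infty$. Moreover,
  \begin{align}
    \int f|\log f|d\mu\le\sum_rp_rb_r+\sum_rp_r\log\frac{1}{p_r}<\infty,
  \end{align}
  since $p_r\log(1/p_r)\le\sqrt{p_r}\le 2^{-r/2}$ for $r\ge 2$. Thus
  $P\in\EE(\mu)$.

  Fix $r\ge 2$ and write $n=n_r$. Let $E\subset\XX^n$ consist of the
  strings with some coordinate in $B_r$. Then
  \begin{align}
    P_n(E)&=1-(1-1/n)^n\ge 1-1/e,\\
    R_n(E)&\le n(n+1)\nu(B_r)\le n(n+1)e^{-2rn}.
  \end{align}
  Since $f\le 1$, we have $P_n\le\mu^n$. So the Markov inequality gives
  \begin{align}
    P_n\big(E\cap\{R_\mu\ge e^{-rn}\}\big)\le e^{rn}R_n(E)
    \le n(n+1)e^{-rn}.
  \end{align}
  This bound tends to $0$ as $r\to\infty$, which proves the first
  claim. The second one follows from the first and from
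  $\mean\log^+R_\mu(X_{1:n})\le\int R_\mu d\mu^n=1$.
\end{proof}

\subsection{Classification of reference measures}

We are ready for the main theorem.

\begin{theorem}
  \label{theoMain}
  Let $\mu$ be a $\sigma$-finite measure on a countably generated
  space.
  \begin{enumerate}
  \item[(a)] If $\mu$ is tempered then a universal measure with
    respect to $\mu$ exists. Otherwise no measure is universal in
    probability, or in expectation, even for the memoryless members of
    $\EE(\mu)$.
  \item[(b)] If $\mu(\DD)<\infty$ then some estimator is strongly
    consistent and consistent in mean on $\EE(\mu)$. Otherwise no
    estimator is weakly consistent, even on the memoryless members of
    $\EE(\mu)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) If \eqref{Tempered} holds then we apply Proposition
  \ref{propTilt} with $\varphi=(1+m)^{-s}$. By Lemma
  \ref{lemIntegrable}, its class $\mathcal{P}$ is all of $\EE(\mu)$.
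  If \eqref{Tempered} fails then $c=\log(1+m)$ satisfies \eqref{Cost}
  and Theorem \ref{theoNoDensity} applies.

  (b) If $\mu(\DD)<\infty$ then the atoms together with $\DD$ form a
  frame. By \eqref{AtomicSpread}, every $P\in\EE(\mu)$ has a finite
  spread, so Theorem \ref{theoAdaptive} applies. If $\mu(\DD)=\infty$
  then we choose infinitely many disjoint subsets of $\DD$ of measure
  $1$ and complete them to a pure frame. Let $q$ be a distribution on
  these subsets with an infinite Shannon entropy, so that
  $S(q)=\infty$. Choose a subset of measure $q(A)$ in each of them.
  The indicator of the union is a probability density with profile $q$
  and entropy zero. Hence Theorem \ref{theoOptimal} applies.
\end{proof}

Countable generation cannot simply be dropped, even for a probability
measure $\mu$. Every estimator depends on the observations only through
some countably generated $\sigma$-field $\mathcal{G}$. If $L^1(\mu)$ is
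not separable then some set $B$ is not $\mathcal{G}$-measurable modulo
$\mu$. The densities $1$ and $1+\mathbf{1}_B-\mu(B|\mathcal{G})$ then
induce the same law on $\mathcal{G}$ but have different finite
entropies.

\section{Applications}
\label{secAppl}

When the reference measure is too large, one usually restricts the
sources by a moment condition. Two sufficient conditions of this kind
appear in \cite[Section 5]{Debowski23}. Here we decide exactly which
moment conditions work. For a measurable $\psi:\XX\to[0,\infty)$, let
\begin{align}
  \EE(\mu,\psi):=\{P\in\EE(\mu):\mean\psi(X_0)<\infty\}.
\end{align}

\begin{theorem}
  \label{theoMoments}
  \leavevmode
  \begin{enumerate}
  \item[(a)] A universal measure for $\EE(\mu,\psi)$ exists if and
    only if
    \begin{align}
      \label{MomentDensity}
      \int_\XX(1+m)^{-s}e^{-s\psi}d\mu<\infty\quad\text{for some }s\ge 0.
    \end{align}
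  \item[(b)] An estimator that is strongly consistent and consistent
    in mean on $\EE(\mu,\psi)$ exists if and only if
    \begin{align}
      \label{MomentEstimator}
      \int_\DD e^{-s\psi}d\mu<\infty\quad\text{for some }s\ge 0.
    \end{align}
  \end{enumerate}
  Both conditions remain necessary if we ask only for convergence in
  probability on the memoryless members of $\EE(\mu,\psi)$.
\end{theorem}
\begin{proof}
  (a) Put $c:=\psi+\log(1+m)$. By Lemma \ref{lemIntegrable}, class
  $\EE(\mu,\psi)$ consists of those $P\in\EE(\mu)$ for which
  $\mean c(X_0)<\infty$. If \eqref{MomentDensity} holds, we use
  Proposition \ref{propTilt} with $\varphi=e^{-sc}$. If it fails, we
  use Theorem \ref{theoNoDensity}.

  (b) Assume \eqref{MomentEstimator}. Take a pure frame in which each
  cell $A\subset\DD$ lies in a set $\{k_A\le\psi<k_A+1\}$ with an
  integer $k_A\ge 0$. Put $z(A):=\int_Ae^{-s\psi}d\mu$. Then
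  $\mu(A)\le e^{s(k_A+1)}z(A)$. As $\log^+x\le x$, the profile $q$ of
  any $P\in\EE(\mu,\psi)$ satisfies
  \begin{align}
    \sum_{A\subset\DD}q(A)\log^+\frac{\mu(A)}{q(A)}
    &\le\sum_{A\subset\DD}\big[z(A)+s(k_A+1)q(A)\big]\nonumber\\
    &\le\int_\DD e^{-s\psi}d\mu+s\,(1+\mean\psi(X_0))<\infty.
  \end{align}
  Together with \eqref{AtomicSpread}, this gives $S(q)<\infty$, and
  Theorem \ref{theoAdaptive} applies.

  Suppose that \eqref{MomentEstimator} fails. Then \eqref{Cost} holds
  for the restriction of $\mu$ to $\DD$ and $c=\psi$. Apply Lemma
  \ref{lemMany} successively with $K=2^r$ and
  $F=B_1\cup\ldots\cup B_{r-1}$, and let $B_r$ be the union of the
  resulting sets. We obtain disjoint sets $B_r\subset\DD$ and integers
  $b_r\ge 1$ with
  \begin{align}
    \psi\le b_r\text{ on }B_r,\qquad\exp(2^rb_r)\le\mu(B_r)<\infty.
  \end{align}
  Complete these sets to a pure frame. Put $q(B_r):=2^{-r}/b_r$ for
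  $r\ge 2$ and give the remaining mass to $B_1$. Each $B_r$ with
  $r\ge 2$ contributes at least $1$ to the spread, so $S(q)=\infty$.
  Since $q(B_r)\le\mu(B_r)$, some indicator density has profile $q$.
  Every source with profile $q$ satisfies $\mean\psi(X_0)\le b_1+1$.
  Hence Theorem \ref{theoOptimal} excludes a weakly consistent
  estimator on the memoryless members of $\EE(\mu,\psi)$.
\end{proof}

\section{Examples}
\label{secExamples}

In this section we evaluate our criteria on the two standard infinite
alphabets.

\subsection{Countably infinite alphabet}

For $\XX=\mathbb{N}$ we have $\mu(\DD)=0$. So the entropy rate can be
estimated on all of $\EE(\mu)$ for every reference measure. By
contrast, the existence of universal densities is not even monotone in
$\mu$.

\begin{example}[power weights]
  Let $\mu(\{j\})=j^\alpha$. The series
  $\sum_jj^\alpha(1+j^\alpha)^{-s}$ converges for some $s$ exactly
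  when $\alpha<-1$ or $\alpha>0$. Thus universal densities exist for
  these $\alpha$ and do not exist for $-1\le\alpha\le 0$. Theorem
  \ref{theoFinite} covers only $\alpha<-1$.
\end{example}

For the counting measure, $\alpha=0$, class $\EE(\mu)$ consists of the
ergodic sources with a finite marginal entropy. Here our estimator
needs no cross entropy condition, unlike that of \cite[Section
5.1]{Debowski23}. We do not claim estimability in this special case as
new, in view of \cite{OrnsteinWeiss93,KontoyiannisOthers98}. Nor do we
claim anything about sources whose marginal entropy is infinite while
their conditional entropy given the past is finite, since they lie
outside $\EE(\mu)$.

Other weights do not reduce to the counting measure. Take $\alpha=-1$
and $B:=\{\lceil k\log^2k\rceil:k\ge 3\}$, so that $\mu(B)<\infty$.
The memoryless source with marginal $\mu(\cdot|B)$ has
$h_\mu=\log\mu(B)$. Yet its Shannon entropy and $\mean\log X_0$ are
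both infinite, so $h_\mu$ cannot be computed as their difference.

\subsection{Real line and Gaussian processes}

Let $\mu=\lambda$ be the Lebesgue measure on $\mathbb{R}$. By Theorem
\ref{theoMain}, no estimator of the differential entropy is weakly
consistent for all densities with $\int f|\log f|d\lambda<\infty$.

\begin{example}[unit intervals]
  For the frame of intervals $[j,j+1)$, the spread is the Shannon
  entropy of $\lfloor X_0\rfloor$. Hence $\hat h_n$ is strongly
  consistent for all $P\in\EE(\lambda)$ for which this entropy is
  finite. For any law of $\lfloor X_0\rfloor$ with an infinite
  entropy, consistent estimation is impossible even if that law is
  known.
\end{example}

\begin{example}[logarithmic moment]
  Let $\psi(x)=\Psi(|x|)$ with $\Psi\ge 0$ non-decreasing. Conditions
  \eqref{MomentDensity} and \eqref{MomentEstimator} coincide. As
  $te^{-s\Psi(t)}\le\int_0^te^{-s\Psi(u)}du$, they imply
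  \begin{align}
    \liminf_{t\to\infty}\frac{\Psi(t)}{\log t}>0,
  \end{align}
  and the reverse implication is clear. So the logarithmic threshold,
  found in \cite{DevroyeGyorfi22} for one estimator and memoryless
  sources, binds all estimators and suffices for all ergodic sources
  in $\EE(\lambda)$.
\end{example}

Finally, it was asked in \cite[Section 5.2]{Debowski23} whether a
Gaussian reference measure may be fitted to the sample. A term by term
comparison, as in Theorem \ref{theoAdaptive}, gives a positive answer
if the partitions are kept fixed.

\begin{proposition}
  Let the partitions $\chi_l$ be fixed and consist of intervals. Let
  $P\in\EE(\lambda)$ with $\mean X_0^2<\infty$. Let $\rho_n$ be the
  normal law whose mean and variance $\sigma_n^2$ are those of the
  sample $X_{1:n}$. Then
  \begin{align}
    \lim_{n\to\infty}\Big[-\frac1n\log\NPD_{\rho_n}(X_{1:n})
    +\log\big(\sigma_n\sqrt{2\pi e}\big)\Big]=h_\lambda\text{ a.s.}
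  \end{align}
\end{proposition}
\begin{proof}
  Let $\rho$ be the normal law with the true mean and variance
  $\sigma^2>0$. The function $L_n:=\log(d\rho_n/d\rho)$ is a quadratic
  polynomial whose coefficients tend to $0$ a.s. For each interval $C$
  of positive length, the Jensen inequality gives
  \begin{align}
    \int L_n\,d\rho(\cdot|C)\le\log\frac{\rho_n(C)}{\rho(C)}
    \le\int L_n\,d\rho_n(\cdot|C).
  \end{align}
  For a standard normal $Z$ and an interval $C\ni z$, we have
  $\mean[Z^2|Z\in C]\le z^2+2$. To see this, split $C$ at zero and use
  \begin{align}
    \mean[Z^2|a<Z<b]\le\mean[Z^2|Z>a]\le a^2+2,\qquad a\ge 0,
  \end{align}
  where the last step is the standard bound on the Mills ratio. Hence,
  almost surely, there are $\epsilon_n\to 0$ such that
  \begin{align}
    \left|\log\frac{\rho_n(X_i^l)}{\rho(X_i^l)}\right|
    \le\epsilon_n(1+X_i^2)
  \end{align}
  for all $i$, all $l$, and all large $n$. By the ergodic theorem, the
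  logarithms of $\NPD_{\rho_n}(X_{1:n})$ and $\NPD_\rho(X_{1:n})$
  differ by $o(n)$. The claim follows from Theorem \ref{theoFinite},
  since $\sigma_n\to\sigma$ and \eqref{Tilt} reads
  $h_\lambda=h_\rho+\log(\sigma\sqrt{2\pi e})$.
\end{proof}

\section{Conclusion}
\label{secConclusion}

We have replaced the finiteness of the reference measure in
\cite[Theorem 5]{Debowski23} with two necessary and sufficient
conditions. Universal densities need a tempered measure, whereas
consistent estimation of the entropy rate needs only a finite diffuse
part. Between these conditions, the NPD mixture still works once its
reference measure is learned from the data. In all our criteria,
stationary ergodic sources are no harder than memoryless ones.

We leave some questions open. Theorem \ref{theoOptimal} describes the
classes defined by profiles, but it says nothing about smoothness
classes, which exclude finely scattered densities. We do not know
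whether estimability for memoryless sources implies estimability for
ergodic ones for an arbitrary family of marginals. Moment conditions on
several consecutive observations may lead to different criteria. We
have also given no bounds on the speed of convergence or on the
computational cost of the adaptive estimator.

\end{document}
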